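\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\nz}{\mathfrak{n}_0}
\newcommand{\Tr}{\operatorname{Tr}}

\title{\sc Short Proofs of the Error Bounds of\\ Sparse Non-Gaussian Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Sparse non-Gaussian component analysis (SNGCA), due to Diederichs,
Juditsky, Spokoiny and Sch\"utte \cite{DJSS}, rests on two results: a uniform
error bound for vectors obtained by convex projection, and an error bound for
the projector computed from a rounding ellipsoid. This article gives short,
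self-contained proofs of both. In the first, one affine change of variables and
Jensen's inequality replace the theory of empirical processes, and the
constants improve. In the second, a trace inequality lowers the dimension
factor from $d^{3/2}$ to $d$. Counterexamples show that the printed statements
need two corrections: an exponential moment condition used tacitly in
\cite{DJSS} must be stated, and an intermediate eigenvalue bound must be
changed.

\medskip\noindent{\em keywords:} dimension reduction, non-Gaussian components,
maximal inequality, rounding ellipsoid

\medskip\noindent{\em Mathematical Subject Classification:} 62G05, 62H25, 60E15
\end{abstract}

\section{Introduction}

High dimensional data often carry their information in a few directions, while
the remaining directions behave like Gaussian noise. \emph{Non-Gaussian
Component Analysis} (NGCA) \cite{BKSSM} looks for the informative subspace in two
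stages. Test functions first turn the sample into vectors that lie near the
subspace, and a subspace is then fitted to these vectors. The sparse version
SNGCA \cite{DJSS} uses $\ell_1$-constrained combinations of test functions in the
first stage and a rounding ellipsoid in the second. Its main statistical result,
Theorem~2 of \cite{DJSS}, bounds the error of the first stage however many test
functions are used. Theorem~3 there transfers this bound to the estimated
projector.

The difficult step is to control the maximum of a smooth empirical process over
a Euclidean ball. In \cite{DJSS} it is delegated to a general inequality for
random fields \cite[Lemma~5.1]{Sp}, with an entropy term summed over dyadic
scales. The later semidefinite version of the method \cite{DJNS} quotes the
resulting bound. Bounds of this kind are usually proved by chaining, see e.g.\
\cite{Ba}. A union bound over the test functions is no substitute, since it grows
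with their number and does not allow them to depend on the data.

The proof given here needs no nets, no chaining and no external maximal
inequality. We write the difference between a function and its mean over the
ball as an average of directional derivatives, and apply Jensen's inequality to
that average. The ingredients have well-known precedents. Averaging along
segments is the classical route to Morrey's inequality \cite[Lemma~7.16]{GT}.
Bounding a sample path by an integral functional goes back to Garsia, Rodemich
and Rumsey \cite{GRR}. The closest result of this type that we know is due to
Bednorz \cite{Be}, who, following Talagrand \cite{Ta}, bounds the oscillation of a
function on a ball by an Orlicz integral of the norm of its gradient. Paying a
logarithmic volume ratio for an average over a subset is the PAC-Bayesian device
of Catoni and co-authors. Zhivotovskiy \cite[Section~2.1]{Zh} uses it on a product
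of two balls, and \cite{LPC} likewise replaces nets by an averaged moment
generating function. Our step is to treat the point and the direction of
differentiation by a single substitution, which gives the required inequality
in a few lines, with constants below those of \cite{DJSS}.

Section~\ref{s:ngca} recalls the model, states the results and compares them
with the originals. Appendix~\ref{s:proofs} contains the proofs.
Appendix~\ref{s:examples}, on which the proofs do not depend, explains the two
corrections. Theorems are numbered as in the arXiv text of \cite{DJSS}, to which
all our comments refer.

\section{Non-Gaussian Component Analysis}\label{s:ngca}

\subsection{The setup}

The observations $X_1,\dots,X_N$ are independent copies of a random vector
$X\in\R^d$ with density
\begin{equation}\label{model}
  p(x)=\phi_{0,\Sigma}(x)\,q(Tx),
\end{equation}
where $\phi_{0,\Sigma}$ is the centred normal density with covariance
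$\Sigma\succ0$ and $T\in\R^{m\times d}$ has rank $m$. The \emph{target subspace}
is $\cI=(\ker T)^\perp$, and $\Pi^*$ is the orthogonal projector onto it. We write
$\cB_d$ for the closed Euclidean unit ball, $\|\cdot\|_2$ for the Euclidean norm and
the operator norm, and $\lambda_i(\cdot)$ for the $i$-th largest eigenvalue. The
symbol $\E_N$ denotes the sample mean.

\subsection{Estimation of the target subspace}

{\bf Estimation of elements of $\cI$.} The starting point is the Stein-type
identity of \cite{BKSSM}.

\begin{theorem}\label{t:stein}
Assume \eqref{model}. If $h\in C^1(\R^d)$ and both $Xh(X)$ and $\nabla h(X)$ are
integrable, then
\[
  \E[\nabla h(X)]-\Sigma^{-1}\E[Xh(X)]\in\cI .
\]
\end{theorem}

SNGCA takes test functions $h_l=f(\cdot,\omega_l)$ with
$\omega_1,\dots,\omega_L\in\cB_d$. It estimates $\gamma_l=\E[Xh_l(X)]$ and
$\eta_l=\E[\nabla h_l(X)]$ by the corresponding sample means $\hat\gamma_l$ and
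$\hat\eta_l$, and forms the vectors
\[
  \hat\beta(c)=\sum_{l}c_l\hat\eta_l,\qquad
  c\in\cC=\Bigl\{c\in\R^L:\ \|c\|_1\le1,\ \sum_l c_l\hat\gamma_l=0\Bigr\}.
\]
Let $f$ be continuously differentiable in $x$, and let the $2d$ functions
\[
  \psi_j(x,\omega)=x_jf(x,\omega),\qquad
  \psi_{d+j}(x,\omega)=\frac{\partial f}{\partial x_j}(x,\omega),\qquad j\le d,
\]
be continuously differentiable in $\omega\in\cB_d$. Denote by $\cY$ the family
obtained by centring the random variables
\[
  \psi_k(X,\omega),\qquad v^\top\nabla_\omega\psi_k(X,\omega),
  \qquad k\le 2d,\quad \omega,v\in\cB_d .
\]
The four variance and covariance conditions of \cite{DJSS} say that, for some
$f_1^*>0$,
\begin{equation}\label{var}
  \E Y^2\le f_1^*\qquad\text{for all }Y\in\cY .
\end{equation}
The proof of Lemma~1 in \cite{DJSS} also takes for granted that the moment
generating functions of these variables are uniformly bounded near zero, that
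is, for some $a>0$ and $M<\infty$,
\begin{equation}\label{exp}
  \E e^{a|Y|}\le M\qquad\text{for all }Y\in\cY .
\end{equation}
We make this condition explicit. It holds for every law of $X$ with the two
families of test functions proposed in \cite{DJSS}, because their factor
$e^{-\alpha\|x\|_2^2/2}$, $\alpha>0$, makes $\psi_k$ and $\nabla_\omega\psi_k$ bounded.

\begin{theorem}\label{t:main}
Assume \eqref{model}, \eqref{var} and \eqref{exp}, and let $\nz>1$. There is
$\lambda_1^*>0$, depending only on $\nz,f_1^*,a,M$, with the following property.
For $N\ge1$ and $0<\varepsilon<1$ put
\[
  \delta_N=N^{-1/2}\min_{0<\lambda\le\lambda_1^*N^{1/2}}
  \Bigl\{4\nz f_1^*\lambda+2\lambda^{-1}\bigl[d\log6+\log(2d/\varepsilon)\bigr]\Bigr\}.
\]
Then, with probability at least $1-\varepsilon$, simultaneously for all $L$, all
$\omega_1,\dots,\omega_L\in\cB_d$ and all $c\in\cC$,
\[
  \bigl\|(I-\Pi^*)\hat\beta(c)\bigr\|_2\le\sqrt d\,\delta_N\bigl(1+\|\Sigma^{-1}\|_2\bigr).
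\]
\end{theorem}

The bound of \cite{DJSS} has $5$ in place of $4$ and $4d\log2=d\log16$ in place of
$d\log6$, so it follows from this one. Condition \eqref{exp} cannot be dropped:
under \eqref{var} alone, both bounds can fail for every $\lambda_1^*$ independent of
$\varepsilon$. They remain true under \eqref{var} alone if the directions $\omega_l$
are fixed and $\lambda_1^*$ may depend on them and on $\varepsilon$.
Appendix~\ref{s:moment} proves both assertions.

\medskip\noindent
{\bf Recovering the target subspace.} Consider vectors
$\hat\beta_1,\dots,\hat\beta_J$ with
\begin{equation}\label{close}
  \|\hat\beta_j-\beta_j\|_2\le\varrho,\qquad\beta_j\in\cI .
\end{equation}
Theorem~\ref{t:main} supplies such vectors, with $\beta_j=\Pi^*\hat\beta_j$ and
$\varrho=\sqrt d\,\delta_N(1+\|\Sigma^{-1}\|_2)$. Let $\cS$ be the convex hull of the
points $\pm\hat\beta_j$, and for $B\succ0$ let $\cE_r(B)=\{x:x^\top Bx\le r^2\}$.

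\begin{theorem}\label{t:round}
Assume \eqref{close} and $\cE_1(B)\subseteq\cS\subseteq\cE_{\sqrt d}(B)$.
\begin{enumerate}
\item Every unit vector $v\perp\cI$ satisfies $v^\top B^{-1}v\le\varrho^2$.
\item Suppose that
$\lambda_m\bigl(\sum_j\mu_j\beta_j\beta_j^\top\bigr)\ge\lambda^*>2\varrho^2$ for some
weights $\mu_j\ge0$ with sum $1$. Then
\[
  \sum_{i=1}^m\frac1{\lambda_i(B^{-1})}\le\frac{2d}{\lambda^*-2\varrho^2},
  \qquad\text{and hence}\qquad
  \lambda_m(B^{-1})\ge\frac{\lambda^*-2\varrho^2}{2d}.
\]
\item Under the same condition, the projector $\hat\Pi$ onto $m$ leading
eigenvectors of $B^{-1}$ satisfies
\[
  \Tr\bigl[(\hat\Pi-\Pi^*)^2\bigr]\le\frac{4\varrho^2d}{\lambda^*-2\varrho^2}.
\]
\end{enumerate}
\end{theorem}

The hypotheses and the first claim are those of \cite{DJSS}. The third claim is
stronger than the original by a factor $\sqrt d$. The lower bound on
$\lambda_m(B^{-1})$ is printed in \cite{DJSS} with denominator $2\sqrt d$ and is used
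there to derive the third claim. In that form it is false, see
Appendix~\ref{s:eigen}. Bounding the whole sum of reciprocal eigenvalues both
repairs and shortens the argument. A related trace bound for a different
estimator appears in \cite[Theorem~1]{DJNS}.

\section{Conclusion}

The guarantees of SNGCA follow from integration by parts, Jensen's inequality
on a product of two balls, and a trace inequality. The resulting bounds for the
estimated vectors and for the projector are sharper than the original ones. As
in \cite{DJSS}, the second bound is conditional on the signal level $\lambda^*$, and
we do not address how to choose directions that make $\lambda^*$ large.

\appendix
\section{Proofs}\label{s:proofs}

\subsection{Proof of Theorem \ref{t:stein}}

This is the usual integration by parts. Let $v\perp\cI$ be a unit vector. Since
$Tv=0$, the factor $q(Tx)$ is constant on lines parallel to $v$, so
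\[
  \partial_v(hp)=v^\top\bigl(\nabla h-\Sigma^{-1}x\,h\bigr)\,p .
\]
This function is integrable. So is $hp$, because $h$ is bounded on $\cB_d$ and
$|h|\le\|xh\|_2$ elsewhere. Both are therefore integrable on almost every line
parallel to $v$, and on such a line the derivative integrates to zero. Fubini's
theorem gives $v^\top\E[\nabla h(X)-\Sigma^{-1}Xh(X)]=0$. \qed

\subsection{Proof of Theorem \ref{t:main}}

Uniformity in $\omega$ comes from the following lemma.

\begin{lemma}\label{l:max}
Let $g$ be a random continuously differentiable function on $\cB_d$ such that
$\E e^{\pm g(u)}\le K$ and $\E e^{v^\top\nabla g(u)}\le K$ for all $u,v\in\cB_d$. Then
\[
  \E\exp\Bigl(\tfrac14\max_{\cB_d}|g|\Bigr)\le6^dK .
\]
\end{lemma}

\begin{proof}
Write $\langle\cdot\rangle$ for the uniform average over $(u,v)\in\cB_d\times\cB_d$,
and put
\[
  F(u,v)=v^\top\nabla g(u),\qquad Z=\langle e^F\rangle,\qquad\bar g=\langle g(u)\rangle .
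\]
For $\omega\in\cB_d$ and $0<t\le1$, the affine map
\[
  \Phi_t(u,v)=\Bigl((1-t)\omega+tu,\ \frac{\omega-u+v}{3}\Bigr)
\]
sends $\cB_d\times\cB_d$ into itself and has determinant $(t/3)^d$. Hence
$\langle e^{F\circ\Phi_t}\rangle\le(3/t)^dZ$. Integrate along the segment between
$\omega$ and $u$, use that $v$ has mean zero, and apply Jensen's inequality:
\begin{align*}
  g(\omega)-\bar g
  &=\int_0^1\bigl\langle(\omega-u)^\top\nabla g\bigl((1-t)\omega+tu\bigr)\bigr\rangle\,dt
   =3\int_0^1\langle F\circ\Phi_t\rangle\,dt\\
  &\le3\int_0^1\log\bigl[(3/t)^dZ\bigr]\,dt=3\log\bigl[(3e)^dZ\bigr].
\end{align*}
By the symmetry $v\mapsto-v$, the function $-g$ has the same $Z$. Thus
\[
  \max|g|\le|\bar g|+3\log\bigl[(3e)^dZ\bigr].
\]
Finally $\E Z\le K$ and $\E e^{|\bar g|}\le\langle\E e^{|g(u)|}\rangle\le2K$. H\"older's
inequality and $2(3e)^3<6^4$ give
\[
  \E\exp\bigl(\tfrac14\max|g|\bigr)\le(2K)^{1/4}\bigl[(3e)^dK\bigr]^{3/4}\le6^dK .\qedhere
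\]
\end{proof}

We turn to the theorem. For $Y\in\cY$ and $|s|\le a/2$, Taylor's formula and
$|Y|^3/6\le(2/a)^3e^{a|Y|/2}$ yield $\E e^{sY}\le1+f_1^*s^2/2+8M|s|^3/a^3$.
Consequently
\begin{equation}\label{mgf}
  \E e^{sY}\le e^{\nz f_1^*s^2/2}\qquad\text{for}\quad
  |s|\le2\lambda_1^*:=\min\Bigl\{\frac a2,\ \frac{(\nz-1)f_1^*a^3}{16M}\Bigr\}.
\end{equation}
Let $\lambda$ attain the minimum in $\delta_N$. For $k\le2d$ put
\[
  g(\omega)=2\lambda N^{1/2}\,(\E_N-\E)\,\psi_k(X,\omega).
\]
Each of $g(u)$ and $v^\top\nabla g(u)$ is $2\lambda N^{-1/2}$ times a sum of $N$
independent copies of a member of $\cY$.\footnote{Differentiation under $\E$
needs no further assumption. Choose $R$ so that
$\max_\omega\|\nabla_\omega\psi_k(X,\omega)\|_2\le R$ with probability above $1/2$. By
\eqref{var} and Chebyshev's inequality,
$\|\E\nabla_\omega\psi_k(X,\omega)\|_2\le R+(2df_1^*)^{1/2}$ for each $\omega$. The
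gradients are thus bounded in $L^2$ uniformly in $\omega$. Their mean is continuous
by uniform integrability, and it is the gradient of $\E\psi_k(X,\omega)$ by
Fubini's theorem on segments.}
By \eqref{mgf}, Lemma~\ref{l:max} applies with $K=\exp(2\nz f_1^*\lambda^2)$. Markov's
inequality then gives
\[
  \P\Bigl(\max_{\omega\in\cB_d}\bigl|(\E_N-\E)\psi_k(X,\omega)\bigr|>\delta_N\Bigr)
  \le6^dK\,e^{-\lambda N^{1/2}\delta_N/2}=\frac{\varepsilon}{2d}.
\]
Outside these $2d$ events, all the vectors $\hat\eta_l-\eta_l$ and
$\hat\gamma_l-\gamma_l$ have length at most $\sqrt d\,\delta_N$, whatever the
$\omega_l$ are. For $c\in\cC$, Theorem~\ref{t:stein} and $\sum_lc_l\hat\gamma_l=0$ imply
\[
  (I-\Pi^*)\hat\beta(c)=(I-\Pi^*)\sum_lc_l
  \bigl[(\hat\eta_l-\eta_l)-\Sigma^{-1}(\hat\gamma_l-\gamma_l)\bigr].
\]
Since $\|c\|_1\le1$, the triangle inequality finishes the proof. \qed

\subsection{Proof of Theorem \ref{t:round}}

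By \eqref{close} and convexity, every point of $\cS$ lies within distance $\varrho$
of $\cI$. In particular,
\begin{equation}\label{tube}
  \|(I-\Pi^*)x\|_2\le\varrho\qquad\text{for all }x\in\cE_1(B).
\end{equation}
For a unit vector $v\perp\cI$, the choice $x=B^{-1}v/(v^\top B^{-1}v)^{1/2}$ gives
$(v^\top B^{-1}v)^{1/2}=v^\top x\le\varrho$. This is the first claim, argued as in
\cite{DJSS}.

Let $b_1\le\dots\le b_d$ be the eigenvalues of $B$, so that
$b_i=1/\lambda_i(B^{-1})$, and let $u_i$ be corresponding orthonormal eigenvectors
with $\hat\Pi=\sum_{i\le m}u_iu_i^\top$. Put
$W=\sum_j\mu_j\hat\beta_j\hat\beta_j^\top$ and $\kappa=\lambda^*/2-\varrho^2$. The $\beta_j$
lie in the $m$-dimensional space $\cI$, so every unit vector $v\in\cI$ satisfies
\[
  \lambda^*\le\sum_j\mu_j(v^\top\beta_j)^2\le2v^\top Wv+2\varrho^2 .
\]
Thus $\lambda_m(W)\ge\kappa$, and $W\succeq\kappa P$ for the projector $P$ onto $m$
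leading eigenvectors of $W$. Since $\hat\beta_j\in\cE_{\sqrt d}(B)$,
\[
  d\ge\sum_j\mu_j\hat\beta_j^\top B\hat\beta_j=\Tr(BW)
  \ge\kappa\sum_{i=1}^db_i\|Pu_i\|_2^2\ge\kappa\sum_{i=1}^mb_i .
\]
The last step holds because the numbers $\|Pu_i\|_2^2$ lie in $[0,1]$ and sum to
$m$. This is the second claim.

For the third, apply \eqref{tube} to $x=b_i^{-1/2}u_i$:
\[
  \Tr\bigl[(\hat\Pi-\Pi^*)^2\bigr]=2\sum_{i=1}^m\|(I-\Pi^*)u_i\|_2^2
  \le2\varrho^2\sum_{i=1}^mb_i\le\frac{2\varrho^2d}{\kappa}.
\]
This is the stated bound. \qed

\section{The two corrections}\label{s:examples}

\subsection{The moment condition}\label{s:moment}

{\bf Variances alone do not suffice.} Let $d=2$ and $X=(U,G)$, where $G$ is
standard normal and $U$ is an independent centred non-Gaussian variable with a
smooth density and finite variance. Then $\cI$ is the first coordinate axis. The
function
\[
  f(x,\omega)=\omega^\top\bigl(\cos e^{x_2},\ \sin e^{x_2}\bigr)
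\]
is smooth and bounded, and \eqref{var} holds because $\E e^{2G}<\infty$. Take $N=1$,
let $\omega_1,\omega_2$ be the coordinate vectors, and put
$c=2^{-1/2}(-\sin e^G,\cos e^G)$. Then $c\in\cC$ and
\[
  \|(I-\Pi^*)\hat\beta(c)\|_2=e^G/\sqrt2 .
\]
The bound of \cite[Theorem~2]{DJSS}, with $\nz$ and $\lambda_1^*$ independent of
$\varepsilon$, would give constants $C_1,C_2$ such that
$\P\bigl(e^G>C_1+C_2\log(1/\varepsilon)\bigr)\le\varepsilon$ for all $\varepsilon\in(0,1)$.
This is false, since a lognormal tail is heavier than every exponential tail.

\medskip\noindent
{\bf What variances alone do give.} Assume only \eqref{model} and \eqref{var}, and
fix $\varepsilon$ and $\omega_1,\dots,\omega_L$. We show that the bound of
Theorem~\ref{t:main} holds for these directions and every $N$, with some
$\lambda_1^*>0$ independent of $N$. For each $k$, the vector
$\bigl(N^{1/2}(\E_N-\E)\psi_k(X,\omega_l)\bigr)_{l\le L}$ converges in law to a centred
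Gaussian vector $(G_l)$ with
\[
  \E G_l^2\le f_1^*,\qquad\E(G_l-G_{l'})^2\le f_1^*\|\omega_l-\omega_{l'}\|_2^2 .
\]
We use two standard facts about the maximum of a centred Gaussian vector
\cite[Chapter~2]{AT}. Its mean does not decrease when the variances of all
increments increase (Sudakov--Fernique). If all variances are at most $\sigma^2$,
it exceeds its mean by $(2\sigma^2x)^{1/2}$ or more with probability at most
$e^{-x}$ (Borell--TIS). Comparison with $(f_1^*)^{1/2}\omega_l^\top\xi$, where $\xi$ is
standard normal in $\R^d$, therefore gives
\[
  \P\bigl(\max_l|G_l|\ge\tau\bigr)\le\frac{\varepsilon}{4d},\qquad
  \tau=(f_1^*d)^{1/2}+\bigl(2f_1^*\log(8d/\varepsilon)\bigr)^{1/2}.
\]
For every $\lambda_1^*$ we have
$N\delta_N^2\ge32f_1^*[d\log6+\log(2d/\varepsilon)]\ge\tau^2$. Hence
\[
  \P\bigl(\max_l|(\E_N-\E)\psi_k(X,\omega_l)|>\delta_N\bigr)\le\varepsilon/(2d),
  \qquad k\le 2d,
\]
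for all $N$ beyond some $N_0$ that does not depend on $\lambda_1^*$. The finitely many
smaller $N$ are covered by taking $\lambda_1^*$ small, because $\delta_N\to\infty$ as
$\lambda_1^*\to0$. The proof now ends as for Theorem~\ref{t:main}.

\subsection{The eigenvalue bound}\label{s:eigen}

Let $e_1,\dots,e_d$ be the standard basis, $\cI=\R e_1$ and $\varrho=1/4$. Take
$\hat\beta_1=\beta_1=e_1$, and $\hat\beta_j=e_j/4$, $\beta_j=0$ for $2\le j\le d$. With
$D=\operatorname{diag}(1,4,\dots,4)$ we have $\cS=\{x:\|Dx\|_1\le1\}$, so $B=dD^2$
satisfies $\cE_1(B)\subseteq\cS\subseteq\cE_{\sqrt d}(B)$. The weight $\mu_1=1$ allows
$\lambda^*=1$, while $\lambda_1(B^{-1})=1/d$. For $d=9$, the inequality
$\lambda_m(B^{-1})\ge(\lambda^*-2\varrho^2)/(2\sqrt d)$ of \cite{DJSS} would read
$1/9\ge7/48$, which is false. The same example shows that the order $1/d$ in the
second claim of Theorem~\ref{t:round} cannot be improved.

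\end{document}
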